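# Compiling the Neural Programming Language with One Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

Siegelmann (1994) showed that programs in the parallel language NEL compile into analog recurrent networks of linear size and linear running time. We give a short, self-contained proof. A program is rewritten as a list of guarded assignments, and one clock and three update equations execute any such list. Apart from the program's constants, the weights come from a fixed set of nine rationals. We take NEL with nonrecursive subprograms, lock-step parallelism without write conflicts, bounded integers and reals, and real comparisons of fixed resolution. The constants in both bounds depend on the data types, and the time also depends on the nesting depth of expressions.

## 1 Introduction

Expert knowledge is easy to state as a program, while learning is easier to carry out in a network. Siegelmann (1994) connected the two by a compiler. Her theorem says that a NEL program becomes a network whose size is linear in the program text and whose running time is linear in the number of commands executed. The weights are the program's constants and a few small rationals.

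Much of that construction concerns timing. Every neuron is updated at every tick, so statements need sub-statement counters, and parallel blocks need a mechanism that detects termination. The paper leaves these details to a dissertation (Siegelmann 1993). It also uses separate encodings for scalars, counters and lists.

Our proof rests on three observations.

1. Timing can be handled once, in a lemma about guarded assignments that does not mention the language.
2. Program counters can be ordinary variables. Sequencing, branching, parallel blocks and calls are then instances of one kind of move.
3. Three kinds of data suffice: bits, binary lists and reals.

No statement or operator then needs a timing argument of its own.

### 1.1 The Network Model

A network has finitely many neurons $x_i$ and input lines $u_j$, with values in $[0,1]$. At each tick,

$$x_i^+=\sigma\Big(\sum_j a_{ij}x_j+\sum_j b_{ij}u_j+c_i\Big),\qquad \sigma(y)=\min(1,\max(0,y)),$$

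where $x_i^+$ is the next value of $x_i$. The numbers $a_{ij},b_{ij},c_i$ are the *weights*, and the *size* is the number of neurons. Some neurons are designated as outputs. All neurons start at 0.

### 1.2 The Computational Power

Networks with rational weights simulate Turing machines (Siegelmann & Sontag 1991; 1995). This does not give the compilation theorem, since a single NEL command may copy an unbounded list or combine real numbers. We do not use that result. We do borrow its base-4 code for binary lists, which we verify below.

### 1.3 Previous Related Work

The closest work is Siegelmann (1993; 1994; 1996). From it we keep the use of one bit per program position and the gate $\sigma(e+g-1)$, which passes the value $e$ when the bit $g$ is on. Gruau, Ratajszczak and Wiber (1995) compile Pascal into a richer kind of network. The NETDEF compiler (Neto, Siegelmann, & Costa 2003) works in the present model, with bounded data types. It turns each instruction into a subnet and synchronizes the subnets with one another.

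The ideas we combine are classical. Simultaneous guarded assignments appear in Gurevich (1995), and Harel (1980) surveys the reduction of programs to a single loop. Our moves are Petri net transitions (Murata 1989). Letting a circuit settle between clock pulses is the usual discipline of synchronous hardware, used for compilation by Page and Luk (1991). More recently, Abadie, Hutter and Bölcskei (2026) iterate a feedforward network inside a recurrent one, and Yin and Gao (2026) execute one transition of a finite-control program per pass through a fixed network. Our contribution is the short and complete proof obtained by arranging these ideas as below.

### 1.4 Programming Networks

The basic device is to erase a variable while its new value is being captured, and to reload it one tick later.

**Example 1.1** The following network swaps $x$ and $y$ when it receives a pulse $f$:

$$\begin{aligned} z_1^+&=\sigma(y+f-1), & x^+&=\sigma(x-f+z_1),\\ z_2^+&=\sigma(x+f-1), & y^+&=\sigma(y-f+z_2).\end{aligned}$$

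While $f=0$, the state $(x,y,z_1,z_2)=(\alpha,\beta,0,0)$ is fixed. One tick with $f=1$ takes it to $(0,0,\beta,\alpha)$, and the next tick takes it to $(\beta,\alpha,0,0)$. □

### 1.5 The Organization of the Paper

Section 2 fixes the language. Section 3 builds the compiler, and Section 4 states the theorem and collects the bounds.

## 2 Syntax and Semantics of NEL

The 1994 paper describes NEL informally and refers to the dissertation for its grammar. We work from the paper's description, not from that grammar, and supply the conventions that the description leaves open.

**Data types.** The *finite types* are Boolean, character, scalar, integer, and sets over these. There are also reals, unbounded counters, unbounded lists and stacks over a finite type, and records and arrays. For a fixed $M=2^w\ge2$, integers have absolute value less than $M$ and reals have absolute value at most $M$. This includes intermediate results.

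**Expressions** are built from variables and constants by the following operators.

1. Any unary or binary operation on finite types. Examples are the Boolean connectives, Pred, Succ, Ord, Chr, In, integer arithmetic, and integer tests such as $x>\frac12$.
2. Car, Cdr, Cons and IsNull on lists, their counterparts on stacks, and Inc, Dec and IsZero on counters.
3. On reals: addition, negation, multiplication by a constant, conversion from integers, and comparison of two values that are equal or at least $1/M$ apart.
4. Selection of a record field or an array cell.

Numeric literals are unsigned, the minus sign being an operator. The *constants of a program* are its numeric literals and the codes (Section 3.3) of its list, stack and counter literals.

**Statements** are assignments, Read, Write, the empty statement, Goto, calls, serial blocks, parallel blocks and Cond. Read is an assignment from input lines, and Write is an assignment to an output variable. Cond selects the first arm whose condition holds, and we give it a final arm with condition True.

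If and Case are special cases of Cond. While, Repeat and Dolist are the usual abbreviations using Cond and Goto. A function call inside an expression abbreviates a call that leaves its result in a fresh variable. These expansions cost a constant factor in length and time.

Subprograms are not recursive. Parameters are copied in at the call, and results are copied out at the return. We call the main program, each subprogram body and each branch of a parallel block a *piece*, nested branches being separate pieces. A Goto stays within its piece.

**Execution** proceeds in *steps*. In a step, each thread that is not waiting executes one command, and all threads read the old values of the variables. A *command* is an assignment, an empty statement, a Goto, the test of a Cond, the opening or closing of a parallel block, a call, or a return.

A thread that opens a block waits until all its branches have finished, and then closes it. A thread that makes a call waits until the body has finished, and then returns. A subprogram serves one call at a time. When it is free, the ready call that comes first in the text is served. An execution is *legal* if operators are applied within their stated domains and no step writes the same location twice.

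We write $\ell$ for the number of tokens in the program and $h\ge1$ for the greatest height of its expression trees. The *execution measure* $T$ is the number of commands executed. Without recursion, waiting is never circular, so there are at most $T$ steps.

Some restrictions of this kind are unavoidable. Over a bounded number of ticks a network computes a uniformly continuous map. It therefore cannot compare arbitrary continuously coded reals, or test equality in an infinite type, whose codes must accumulate. Nor can $N$ neurons continuously store $N+1$ independent reals, as a recursive procedure with a real local variable could demand. These remarks are not used in the proof.

## 3 Compiling NEL

### 3.1 Rules

A *register* is a variable with values in $[0,1]$. A *circuit* is an acyclic collection of *gates*, each applying $\sigma$ to an affine combination of registers, input lines and earlier gates. A *rule*

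$$g\Rightarrow x:=e$$

consists of a register $x$ and two gates, the *guard* $g$ and the value $e$. A *step* of a system of rules evaluates the circuit and then simultaneously fires all rules whose guard is 1. The step is *proper* if every guard is 0 or 1 and no two firing rules write the same register.

**Lemma 1** *Consider a system with $n$ registers, $m$ rules, and a circuit of $s$ gates and depth $d\ge1$. Put $D=d+3$. There is a network of size $n+s+2m+d+2$, using only the circuit's weights and $0,\pm1$, with the following property. Start the system from zero, and hold the input of each step on the input lines for $D$ ticks. As long as the steps are proper, the register neurons at tick $kD$ hold the state after $k$ steps.*

*Proof.* Make each gate a neuron, with the same weights. Add a clock

$$\tau_1^+=\sigma(1-\tau_1-\dots-\tau_{d+2}),\qquad \tau_{j+1}^+=\sigma(\tau_j)\quad(1\le j\le d+1).$$

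Call the tick number modulo $D$ the *phase*. Then $\tau_j$ is 1 in phase $j$ and 0 otherwise. For each rule $g_r\Rightarrow x_r:=e_r$ and each register $x$, put

$$\begin{aligned} f_r^+&=\sigma(g_r+\tau_d-1),\\ z_r^+&=\sigma(e_r+f_r-1),\\ x^+&=\sigma\Big(x-\sum_{r:\,x_r=x}f_r+\sum_{r:\,x_r=x}z_r\Big).\end{aligned}$$

All values lie in $[0,1]$. Hence $f_r$ vanishes outside phase $d+1$, and so $z_r$ vanishes outside phase $d+2$. The registers are therefore constant during phases $0,\dots,d+1$. By induction on $j$, a gate of depth $j$ has its correct value during phases $j,\dots,d+1$, whatever it held before.

It follows that in phase $d+1$, $f_r$ is 1 if rule $r$ fires and 0 otherwise. In phase $d+2$, each firing rule has its value in $z_r$ and has erased its register to 0. All other $z_r$ are 0, and all other registers are unchanged. The next tick loads each erased register from its unique firing rule, which completes the step. □

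This is the only timing argument in the proof.

### 3.2 Statements

On bits, the gate

$$\mathrm{Nor}(b_1,\dots,b_k)=\sigma(1-b_1-\dots-b_k)$$

gives Not, and also $\mathrm{And}(b_1,\dots,b_k)=\mathrm{Nor}(\mathrm{Not}\,b_1,\dots,\mathrm{Not}\,b_k)$. If one argument is 1, Nor returns 0 whatever the other arguments in $[0,1]$ may be. Likewise, And returns 0 if one argument is 0.

Section 3.3 supplies registers for the variables and circuits for the expressions. For control we add bit registers called *points*. A point is *marked* when it equals 1.

A *move* $P\to Q$ is given by two sets of points, a condition $B$ (True by default), and possibly some assignments. Its guard $g$ is the And of $B$ and the points of $P$. It stands for the rules

$$g\Rightarrow p:=0\quad(p\in P\setminus Q),\qquad g\Rightarrow q:=1\quad(q\in Q\setminus P),$$

together with a rule $g\Rightarrow x:=e$ for each register $x$ that its assignments write.

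Each subprogram body $F$ is translated once, from a point $\mathrm{in}_F$ to a point $\mathrm{out}_F$. A statement is translated from an entry point $p$ to an exit point $q$ as follows. The other points $p_i,q_i,\rho$ are new.

| Statement | Translation |
|---|---|
| assignment or empty statement | $p\to q$, performing the assignment if there is one |
| Goto $L$ | $p\to$ the entry of the statement labelled $L$ |
| Begin $S_1;\dots;S_k$ End | $S_i$ from $p_{i-1}$ to $p_i$, where $p_0=p$ and $p_k=q$ |
| Cond $B_1{:}S_1;\dots;B_k{:}S_k$ | $p\to p_i$ if $\mathrm{Nor}(\mathrm{Not}\,B_i,B_1,\dots,B_{i-1})$; $S_i$ from $p_i$ to $q$ |
| Parbegin $S_1;\dots;S_k$ Parend | $p\to\{p_1,\dots,p_k\}$; $S_i$ from $p_i$ to $q_i$; $\{q_1,\dots,q_k\}\to q$ |
| call of $F$ | $p\to\{\rho,\mathrm{in}_F\}$ if $C$, copying in; $\{\rho,\mathrm{out}_F\}\to q$, copying out |

The condition $C$ is the Nor of the points $\rho$ of all calls of $F$ and the entries of the textually earlier calls of $F$. It says that $F$ is free and that this call is next.

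Finally, translate the main program from *begin* to *halt*, and add the move $\emptyset\to\{\mathit{started},\mathit{begin}\}$ with condition Not *started*. This move fires in the first step and never again.

**Lemma 2** *After its first step, the rule system reproduces any legal execution step for step, and all its steps are proper.*

*Proof.* We show by induction that the data registers hold the codes of the variables, and that the marked points, apart from *started*, are exactly the positions of the threads. Here a thread suspended on a call is at that call's point $\rho$, and a thread suspended on a block is represented by its branches.

The guard of a move is 0 if some point of $P$ is unmarked, even if its expressions currently have meaningless values. The same holds for the arms of a Cond after the first true one. Every other guard is the truth value of the condition that the program tests. So the moves that fire are exactly the commands that the program executes, and by the table each has the prescribed effect.

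It remains to exclude conflicts. Legality excludes them on data. As for points, each piece is run by at most one thread at a time. This holds for a body because calls are exclusive, and for a branch because its block is not reopened before it is closed. A move changes points only in the piece of the thread making it and in the pieces that this thread starts or closes. No other move acts on those pieces in that step. □

### 3.3 Data Types

Let

$$W=\{0,\ \pm1,\ \pm2,\ \pm4,\ \tfrac12,\ \tfrac14\}.$$

**Lemma 3** *Values can be coded in registers so that each constant and each operator is computed by a circuit whose weights are in $W$ or are constants of the program. The numbers of registers and gates are bounded in terms of the types involved.*

*Proof.* We read each occurrence of an operand through its own copy gate $\sigma(x)=x$, so that the weights of repeated operands never add up.

- **Finite types.** Code a value by a string of bits. Every Boolean function has a circuit of three layers of Nor gates: negate the inputs, form the minterms, and take the Nor of the minterms on which the function is false. This covers all operations on finite types at once. (Smaller circuits, such as ordinary adders, may be substituted.)

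- **Lists, stacks and counters.** Code the binary list $\omega_1\cdots\omega_k$ by $y=\sum_i(2\omega_i+1)4^{-i}\in[0,1)$. The empty list has code 0. A list with head $b$ and tail code $y'$ satisfies $4y=2b+1+y'$. Therefore
$$\begin{aligned}\mathrm{Car}(y)&=\sigma(4y-2), & \mathrm{Cdr}(y)&=\sigma(4y-2\,\mathrm{Car}(y)-1),\\ \mathrm{IsNull}(y)&=\sigma(1-4y), & \mathrm{Cons}(b,y)&=\sigma(\tfrac14y+\tfrac12b+\tfrac14).\end{aligned}$$
A list over a $k$-bit type is held as $k$ binary lists, one for each bit position, operated on together. A stack is a list, and a counter is a list of zeros. A literal is supplied by constant gates holding its code.

- **Reals.** Code $v$ by the pair $(v_+,v_-)=(\sigma(v/M),\sigma(-v/M))$, so that $v/M=v_+-v_-$. Negation swaps the pair. Multiplication by a constant $c\ge0$ gives $(\sigma(cv_+),\sigma(cv_-))$. The sum $v+v'$ is $(\sigma(L),\sigma(-L))$, where $L=v_+-v_-+v'_+-v'_-$.

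  To convert integers, code an integer by the $w$-bit expansions of its positive and negative parts. For each part $\sum_{j<w}b_j2^j$, the gates $y_0=\sigma(0)$ and $y_{j+1}=\sigma(\frac12y_j+\frac12b_j)$ end with $y_w$ equal to that part divided by $M$. A real literal $c$ is $c$ times the converted integer 1.

  For a permitted comparison, $\sigma(v_+-v_--v'_++v'_-)$ is 0 if $v\le v'$ and at least $M^{-2}$ otherwise. A chain of $2w$ gates $y\mapsto\sigma(2y)$ turns it into the truth value of $v>v'$. The other comparisons follow using Nor.

- **Records and arrays.** Use tuples of codes. Selecting a field is just wiring. Each register of $A[i]$ is
$$\sigma\Big(\sum_j\sigma\big(A_j-[i\ne j]\big)\Big),$$
where $A_j$ is the corresponding register of cell $j$ and the bit $[i\ne j]$ is an operation on a finite type. An assignment to $A[i]$ becomes an assignment to every cell $j$, with $[i=j]$ added to its guard by And. Nested indices add one such test each. □

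## 4 Conclusions

**Theorem 1** *There is a compiler that translates each NEL program, under the conventions of Section 2, into a network that reproduces its legal executions exactly. Every weight is a constant of the program or belongs to $W$. The network has size $O(\ell)$ and spends $D=O(h)$ ticks on each step. An execution of measure $T$ therefore takes at most $D(T+1)$ ticks, which is $O(T)$ for each program. The constants in $O(\ell)$ and $O(h)$ depend only on the program's data types.*

*Proof.* Translate the statements by the table, and the expressions by composing the circuits of Lemma 3. The selector of a Case is computed once and shared by its arms. Every body is translated once, so each token contributes a bounded number of registers, gates and rules. The circuit has depth $d=O(h)$, since guards add a bounded number of layers to the expressions. Also, $d$ is at most the number of gates.

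By Lemma 2, the system reproduces the execution in at most $T+1$ proper steps. Lemma 1 turns it into a network of size $O(\ell)$ with $D=d+3$, adding only the weights $0,\pm1$.

Inputs are held for one period of the clock, and outputs are read in phase 0. The entry point of a Read or Write signals that the transfer takes place in the current period. The neuron *halt* turns on when the program ends, and the registers then keep their final values. □

Both dependences in the theorem also occur in the original construction. There, a nested expression is evaluated level by level, Car over an $n$-element type takes about $n$ neurons, and arrays are exempt from the rule of one neuron per variable. That construction does hold an $n$-element scalar in one neuron, but it needs weights such as $n$ and $1/n$. We use $\lceil\log_2 n\rceil$ neurons and keep the weights in $W$.

The time bound remains linear if one counts only assignments, I/O statements and calls. There is one return for each call, and between steps containing any of these commands the data do not change. In a halting execution, the set of marked points cannot repeat within such an interval. The length of the interval is therefore bounded by a constant depending only on the program.
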